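# A Short Proof of Support Recovery for Greedy Block Coordinate Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give a short, self-contained proof of Li's support recovery theorem for greedy block coordinate descent (GBCD), with noisy measurements and a perturbed measurement matrix whose columns have unit norm. The near orthogonality property is replaced by the triangle and Cauchy–Schwarz inequalities. Under Li's conditions on the restricted isometry constant and on the smallest nonzero row, no wrong row is activated before the support is complete, whatever the parameters of the algorithm. The support is completed in finitely many iterations if the step size is less than 2 and the regularization parameter is below an explicit positive bound. Counterexamples show that a stopping rule and parameter restrictions, which the original statement leaves unspecified, are needed.

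## 1. Introduction

Wei, Yuan, and Ling [1] introduced greedy block coordinate descent (GBCD) to estimate directions of arrival by locating the nonzero rows of an unknown matrix. Its behavior under total perturbations, in the sense of [3], was studied in [2]. In this model one observes

$$
\widehat{\mathbf Y}=\mathbf Y+\mathbf N\in\mathbb R^{m\times L},\qquad 
\widehat{\mathbf A}=\mathbf A+\mathbf E\in\mathbb R^{m\times N}, \tag{1}
$$

where $\mathbf Y=\mathbf{AX}$ and $\mathbf X$ has $K$ nonzero rows, $1\le K<N$. The columns of $\widehat{\mathbf A}$ have unit norm, and

$$
\|\mathbf N\|_F\le\varepsilon\|\mathbf Y\|_F,\qquad 
\|\mathbf E\|_2^{(K)}\le\varepsilon_A\|\mathbf A\|_2^{(K)}. \tag{2}
$$

Here $\|\cdot\|_2^{(K)}$ is the maximum spectral norm of a submatrix with $K$ columns. The model takes $\varepsilon$ and $\varepsilon_A$ to be small; we assume only $\varepsilon<1$ and $\varepsilon_A<1/(1+\sqrt3)$.

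Recovery conditions are expressed through the restricted isometry property (RIP). The restricted isometry constant (RIC) $\widehat\delta_k$ is the least nonnegative number such that

$$
(1-\widehat\delta_k)\|\mathbf h\|_2^2\le\|\widehat{\mathbf A}\mathbf h\|_2^2\le(1+\widehat\delta_k)\|\mathbf h\|_2^2 \tag{3}
$$

whenever $\mathbf h$ has at most $k$ nonzero entries. We abbreviate $\delta=\widehat\delta_{K+1}$.

The condition obtained in [2] was $\delta<1/(\sqrt K+1)$. The near orthogonality property, which Chang and Wu [4] had used for orthogonal matching pursuit (OMP), was then applied to noiseless GBCD in [5]. Li [6, Theorem 5] used it under total perturbations to reach $\delta<(\sqrt{4K+1}-1)/(2K)$, provided the nonzero rows of $\mathbf X$ are large enough.

For OMP, Mo [7] obtained the sharp condition $\delta<1/\sqrt{K+1}$ from a polarization identity with a tuned parameter. Identities of this kind also handle noise [8] and block sparsity [9, 10]. A further relaxation for GBCD is the subject of [11], which we cite from memory and whose text was not available for comparison. We claim no priority for the constant $1/\sqrt{K+1}$.

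In this paper, we reprove Li's theorem without near orthogonality or polarization. The central step is the single chain of inequalities (17). Its ingredients are familiar. Davenport and Wakin [12] treated the correlations in OMP as an approximation of the unrecovered signal. Combining errors on disjoint index sets before invoking the RIP is a device from the analysis of hard thresholding; see Foucart [13].

The statement in [6] fixes neither a stopping criterion nor the parameters of GBCD, and it is not true for every choice of them (Section 4). What its proof addresses is the selection of correct indices. We prove this under the same hypotheses and for all parameters. We also prove that, for an explicit nonempty range of parameters, GBCD stopped at $K$ nonzero rows terminates with the exact support.

We use the following notation. The $i$th row of a matrix $\mathbf X$ is $\mathbf x^i$, and $\operatorname{supp}(\mathbf X)=\{i:\mathbf x^i\ne\mathbf 0\}$. For an index set $S$, a superscript $S$ selects rows and a subscript $S$ selects columns. A prime denotes transposition. Finally, $\Gamma=\operatorname{supp}(\mathbf X)$ and $t_0=\min_{i\in\Gamma}\|\mathbf x^i\|_2$.

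## 2. Problem Formulation

Given $\lambda>0$ and a step size $\beta>0$, GBCD works on the objective

$$
F(\mathbf Z)=\frac12\|\widehat{\mathbf Y}-\widehat{\mathbf A}\mathbf Z\|_F^2+\lambda\sum_{i=1}^N\|\mathbf z^i\|_2 \tag{4}
$$

by means of the soft-thresholding map

$$
T(\mathbf p)=\frac{\mathbf p}{\|\mathbf p\|_2}\max(0,\|\mathbf p\|_2-\lambda\beta),\qquad T(\mathbf 0)=\mathbf 0. \tag{5}
$$

> **Algorithm 1: GBCD [1].** Set $\mathbf X(0)=\mathbf 0$. For $n=1,2,\ldots$:
>
> 1. Put $\mathbf Z=\mathbf X(n-1)$ and $\mathbf G=\widehat{\mathbf A}'(\widehat{\mathbf Y}-\widehat{\mathbf A}\mathbf Z)$.
> 2. For each $i$, compute $\mathbf d^i=T(\mathbf z^i+\beta\mathbf g^i)-\mathbf z^i$.
> 3. Choose any index $i_0$ that maximizes $\|\mathbf d^i\|_2$.
> 4. Obtain $\mathbf X(n)$ by adding $\mathbf d^{i_0}$ to row $i_0$ of $\mathbf Z$.

If all $\mathbf d^i$ vanish, every index ties and no row changes. For this reason we speak of the row that is changed rather than the index that is chosen.

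The first lemma records two standard facts about a thresholding step (compare [14]). Part (b) is needed only for termination.

**Lemma 1.** *At every iteration and for every $i$, the following hold.*

*(a) $\|\mathbf d^i\|_2\ge\beta\max(0,\|\mathbf g^i\|_2-\lambda)$, with equality if $\mathbf z^i=\mathbf 0$.*

*(b) Adding $\mathbf d^i$ to row $i$ of $\mathbf Z$ lowers $F$ by at least $(1/\beta-1/2)\|\mathbf d^i\|_2^2$.*

*Proof.* Let $\mathbf p=\mathbf z^i+\beta\mathbf g^i$ and $\mathbf v=\mathbf p/\max(\|\mathbf p\|_2,\lambda\beta)$. Then $T(\mathbf p)=\mathbf p-\lambda\beta\mathbf v$, so

$$
\mathbf d^i=\beta(\mathbf g^i-\lambda\mathbf v),\qquad \|\mathbf v\|_2\le1. \tag{6}
$$

This gives the inequality in (a), and the equality case is (5).

For (b), we have $\|T(\mathbf p)\|_2=\langle\mathbf v,T(\mathbf p)\rangle$ and $\|\mathbf z^i\|_2\ge\langle\mathbf v,\mathbf z^i\rangle$. Hence the penalty in (4) increases by at most $\lambda\langle\mathbf v,\mathbf d^i\rangle$. Since the columns have unit norm, the quadratic term changes by $-\langle\mathbf g^i,\mathbf d^i\rangle+\frac12\|\mathbf d^i\|_2^2$. Add the two and use (6). □

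Now write

$$
\mathbf W=\mathbf N-\mathbf{EX},\qquad \mathbf H=\mathbf X-\mathbf Z,\qquad \mathbf U=\mathbf G-\mathbf H. \tag{7}
$$

Thus $\widehat{\mathbf Y}=\widehat{\mathbf A}\mathbf X+\mathbf W$, and $\mathbf U$ measures how far the correlations $\mathbf G$ are from the current error $\mathbf H$.

**Lemma 2.** *If $\operatorname{supp}(\mathbf Z)\subseteq\Gamma\subseteq S$ and $|S|\le K+1$, then*

$$
\|\mathbf U^S\|_F\le\delta\|\mathbf H\|_F+\sqrt{1+\delta}\,\|\mathbf W\|_F. \tag{8}
$$

*Proof.* Since $\mathbf H$ is supported in $S$, we have $\mathbf U^S=(\widehat{\mathbf A}_S'\widehat{\mathbf A}_S-\mathbf I)\mathbf H^S+\widehat{\mathbf A}_S'\mathbf W$. By (3), the eigenvalues of $\widehat{\mathbf A}_S'\widehat{\mathbf A}_S$ lie in $[1-\delta,1+\delta]$, which gives (8). □

## 3. RIP Based Recovery Condition

We begin with the bound on $\mathbf W$ that appears in the recovery condition. It comes from [2], and we include a proof for completeness.

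**Lemma 3.** *If $\widehat\delta_K\le1/2$, then*

$$
\|\mathbf W\|_F\le\varepsilon_0:=\left(\frac{\varepsilon_A}{1/\sqrt3-(1+1/\sqrt3)\varepsilon_A}+\varepsilon\right)\frac{\|\widehat{\mathbf Y}\|_F}{1-\varepsilon}. \tag{9}
$$

*Proof.* By (2), (3), and $\mathbf A=\widehat{\mathbf A}-\mathbf E$, we have $(1-\varepsilon_A)\|\mathbf E\|_2^{(K)}\le\varepsilon_A\sqrt{3/2}$. Applying (3) to each column of $\mathbf X$ gives $\|\mathbf X\|_F\le\sqrt2\|\widehat{\mathbf A}\mathbf X\|_F$. Therefore

$$
(1-\varepsilon_A)\|\mathbf{EX}\|_F\le\sqrt3\,\varepsilon_A\|\widehat{\mathbf A}\mathbf X\|_F\le\sqrt3\,\varepsilon_A\big(\|\mathbf Y\|_F+\|\mathbf{EX}\|_F\big). \tag{10}
$$

Solve for $\|\mathbf{EX}\|_F$, add $\|\mathbf N\|_F\le\varepsilon\|\mathbf Y\|_F$, and use $(1-\varepsilon)\|\mathbf Y\|_F\le\|\widehat{\mathbf Y}\|_F$. □

The hypotheses of the next theorem are those of [6, Theorem 5].

**Theorem 4.** *Consider model (1)–(2). Let $\varepsilon_0$ be given by (9), and put $\eta=\sqrt{1+\delta}\,\varepsilon_0$. Suppose that*

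$$
\delta<\frac{\sqrt{4K+1}-1}{2K}, \tag{11}
$$

$$
t_0>\frac{(\sqrt{1+\delta}+\sqrt K)\,\varepsilon_0}{1-\delta-\sqrt{1-\delta}\sqrt K\,\delta}. \tag{12}
$$

*(i) For all $\lambda,\beta>0$, if $\operatorname{supp}(\mathbf X(n-1))\subseteq\Gamma$ and $\|\mathbf X-\mathbf X(n-1)\|_F\ge t_0$, then iteration $n$ changes no row outside $\Gamma$.*

*(ii) For all $\lambda,\beta>0$, if GBCD is stopped as soon as an iterate has $K$ nonzero rows, then every iterate is supported in $\Gamma$. In particular, if it stops, the recovered support is exactly $\Gamma$.*

*(iii) The number*

$$
\lambda_0=\frac{(1-\delta)t_0-\eta}{1-\delta+\sqrt K\,\delta} \tag{13}
$$

*is positive. If $0<\lambda<\lambda_0$ and $0<\beta<2$, then GBCD with this stopping rule does stop, and the number of iterations is at most*

$$
\frac{\|\widehat{\mathbf Y}\|_F^2}{\beta(2-\beta)(\lambda_0-\lambda)^2}. \tag{14}
$$

*Proof.* We first simplify the hypotheses. Condition (11) says that $K\delta^2<1-\delta$. Thus $\widehat\delta_K\le\delta<1/2$ if $K\ge2$, while $\widehat\delta_1=0$ by normalization. So Lemma 3 applies. The same inequality makes the denominator in (12) positive and gives

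$$
\sqrt{K+1}\le1+\sqrt{K(1-\delta)},\qquad \sqrt{(K+1)(1+\delta)}\le\sqrt{1+\delta}+\sqrt K. \tag{15}
$$

Indeed, after squaring, these read $\sqrt K\delta\le2\sqrt{1-\delta}$ and $\sqrt K\delta\le2\sqrt{1+\delta}$. (The first comparison also appears in [8].) Hence (12) implies

$$
(1-\sqrt{K+1}\,\delta)\,t_0>\sqrt{K+1}\,\eta\ge0. \tag{16}
$$

(i) Suppose that a row $j\notin\Gamma$ is changed. Then $\mathbf z^j=\mathbf 0$ and $\mathbf d^j\ne\mathbf 0$, so Lemma 1(a) gives, for every $i$,

$$
\beta(\|\mathbf g^i\|_2-\lambda)\le\|\mathbf d^i\|_2\le\|\mathbf d^j\|_2=\beta(\|\mathbf g^j\|_2-\lambda).
$$

Since $\mathbf h^j=\mathbf 0$, it follows that $\|\mathbf g^i\|_2\le\|\mathbf g^j\|_2=\|\mathbf u^j\|_2$. Put $S=\Gamma\cup\{j\}$. The triangle inequality, the Cauchy–Schwarz inequality in $\mathbb R^2$, and Lemma 2 yield

$$
\begin{aligned}
\|\mathbf H\|_F=\|\mathbf G^\Gamma-\mathbf U^\Gamma\|_F
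&\le\sqrt K\,\|\mathbf u^j\|_2+\|\mathbf U^\Gamma\|_F\\
&\le\sqrt{K+1}\,\|\mathbf U^S\|_F
\le\sqrt{K+1}\,\big(\delta\|\mathbf H\|_F+\eta\big).
\end{aligned} \tag{17}
$$

By (16), this forces $\|\mathbf H\|_F<t_0$, contrary to the assumption.

(ii) An iterate that is supported in $\Gamma$ and has fewer than $K$ nonzero rows misses a whole nonzero row of $\mathbf X$. Its distance from $\mathbf X$ is therefore at least $t_0$. Apply (i) inductively, starting from $\mathbf X(0)=\mathbf 0$.

(iii) By (16), $(1-\delta)t_0>\eta$, so $\lambda_0>0$. Consider any iteration performed before stopping, and let $\mu=\max_{i\in\Gamma}\|\mathbf g^i\|_2$. Inserting $\|\mathbf H\|_F\le\sqrt K\mu+\|\mathbf U^\Gamma\|_F$ into Lemma 2 with $S=\Gamma$ gives $(1-\delta)\|\mathbf U^\Gamma\|_F\le\sqrt K\delta\mu+\eta$. For a missing row $i\in\Gamma$, we obtain

$$
t_0\le\|\mathbf h^i\|_2\le\mu+\|\mathbf U^\Gamma\|_F\le\mu+\frac{\sqrt K\delta\mu+\eta}{1-\delta}, \tag{18}
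$$

that is, $\mu\ge\lambda_0$. By Lemma 1, the chosen update has norm at least $\beta(\lambda_0-\lambda)$ and lowers $F$ by at least $\frac12\beta(2-\beta)(\lambda_0-\lambda)^2$. Since $F\ge0$ and $F(\mathbf 0)=\frac12\|\widehat{\mathbf Y}\|_F^2$, the bound (14) follows. □

Applying the same estimate to a single missing row weakens both hypotheses and removes the term $\sqrt K$ from the numerator of (12).

**Corollary 5.** *In model (1), let $\varepsilon_0$ be any upper bound for $\|\mathbf W\|_F$, and put $\eta=\sqrt{1+\delta}\,\varepsilon_0$. Conclusions (ii) and (iii) of Theorem 4 hold if*

$$
\delta<\frac1{\sqrt{K+1}},\qquad t_0>\frac{\sqrt2\,\eta}{1-\sqrt{K+1}\,\delta}. \tag{19}
$$

*Proof.* Suppose that $\operatorname{supp}(\mathbf Z)\subsetneq\Gamma$ and that a row $j\notin\Gamma$ is changed. Then (17) holds as before. Inserting $\|\mathbf H\|_F\le\sqrt{K+1}\|\mathbf U^S\|_F$ into Lemma 2 gives $(1-\sqrt{K+1}\,\delta)\|\mathbf U^S\|_F\le\eta$. But a missing row $i\in\Gamma$ satisfies

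$$
t_0\le\|\mathbf g^i-\mathbf u^i\|_2\le\|\mathbf u^j\|_2+\|\mathbf u^i\|_2\le\sqrt2\,\|\mathbf U^S\|_F, \tag{20}
$$

which contradicts (19). Induction gives (ii). The proof of (iii) is unchanged, because (19) implies $(1-\delta)t_0>\eta$. □

*Remark 6.* The proof in [6] estimates the correlations on and off $\Gamma$ separately, each in terms of $\|\widehat{\mathbf A}\mathbf H\|_F$. This requires the near orthogonality property, its extension to matrices, and a further lemma of [4], and the argument is carried out for $n=1$ and again for $n>1$. The method of [7, 8] avoids near orthogonality, but needs two auxiliary vectors built from the parameter $\pm(\sqrt{K+1}-1)/\sqrt K$, an identity relating them, and a separate treatment of the noise. In (17), the wrong correlation $\mathbf u^j$ and the errors $\mathbf U^\Gamma$ in the correct correlations are disjoint rows of one matrix. A single operator norm estimate therefore controls both, noise included.

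## 4. The Counterexamples

We now show why Theorem 4 specifies a stopping rule and a range of parameters. In each example $L=1$, $\mathbf E=\mathbf 0$, $\varepsilon_A=0$, and $\widehat{\mathbf A}$ is an identity matrix. Thus $\delta=0$, condition (11) holds, and (12) reads $t_0>(1+\sqrt K)\varepsilon_0$.

First, let $K=1$, $\varepsilon=0.01$, and

$$
\mathbf X=(1,0)',\qquad \mathbf N=(0,0.01)'. \tag{21}
$$

Then $\varepsilon_0<0.011$, so (12) holds. For $\beta=1$ and $0<\lambda<0.01$, the algorithm without a stopping rule produces

$$
\mathbf X(1)=(1-\lambda,\,0)',\qquad \mathbf X(2)=(1-\lambda,\,0.01-\lambda)'. \tag{22}
$$

It finds $\Gamma$ and then activates a wrong row. Note that $\|\mathbf X-\mathbf X(1)\|_F=\lambda<t_0$. The inequality $\|\mathbf X-\mathbf X(n-1)\|_F\ge t_0$, which the induction step of [6] also uses, can thus fail once the support is complete. It cannot be dropped from Theorem 4(i).

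Next, let $K=2$, $\varepsilon=0$, and

$$
\mathbf X=(2,1,0)',\qquad \mathbf N=\mathbf 0. \tag{23}
$$

Then (12) holds and $\lambda_0=1$. While the second row is zero, its proposed update has norm $\beta\max(0,1-\lambda)$. If $\lambda\ge1$, this row is therefore never found. If $\lambda<1$ and $\beta=2$, the first row alternates between $0$ and $4-2\lambda$. Its update has norm $4-2\lambda>2-2\lambda$ and is always chosen, so again the second row is never found. Hence neither of the intervals for $\lambda$ and $\beta$ in Theorem 4(iii) can be extended in general.

*Remark 7.* The factor $\sqrt2$ in (19) cannot be replaced by a smaller constant. Take $K=1$, $\mathbf X=(t_0,0)'$, $\mathbf N=(-t_0/2,t_0/2)'$, and $\varepsilon_0=\|\mathbf N\|_F$, so that $t_0=\sqrt2\,\eta$. The two entries of $\widehat{\mathbf Y}$ are equal. For $\lambda<t_0/2$, the first iteration may therefore activate the wrong row.

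## 5. Conclusion

Under Li's conditions (11) and (12), one elementary chain of inequalities shows that GBCD activates no wrong row before the support is complete. If $0<\beta<2$ and $0<\lambda<\lambda_0$, the algorithm stopped at $K$ nonzero rows returns the exact support after a bounded number of iterations. Both conclusions remain valid under the weaker conditions (19).

## References

[1] X. Wei, Y. Yuan, and Q. Ling, "DOA estimation using a greedy block coordinate descent algorithm," *IEEE Transactions on Signal Processing*, vol. 60, no. 12, pp. 6382–6394, 2012.

[2] H. Li, Y. Fu, R. Hu, and R. Rong, "Perturbation analysis of greedy block coordinate descent under RIP," *IEEE Signal Processing Letters*, vol. 21, no. 5, pp. 518–522, 2014.

[3] M. A. Herman and T. Strohmer, "General deviants: an analysis of perturbations in compressed sensing," *IEEE Journal of Selected Topics in Signal Processing*, vol. 4, no. 2, pp. 342–349, 2010.

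[4] L.-H. Chang and J.-Y. Wu, "An improved RIP-based performance guarantee for sparse signal recovery via orthogonal matching pursuit," *IEEE Transactions on Information Theory*, vol. 60, no. 9, pp. 5702–5715, 2014.

[5] H. Li, Y. Ma, W. Liu, and Y. Fu, "Improved analysis of greedy block coordinate descent under RIP," *Electronics Letters*, vol. 51, no. 6, pp. 488–490, 2015.

[6] H. Li, "Support recovery of greedy block coordinate descent using the near orthogonality property," *Mathematical Problems in Engineering*, vol. 2017, Article ID 4903791, 7 pages, 2017.

[7] Q. Mo, "A sharp restricted isometry constant bound of orthogonal matching pursuit," arXiv:1501.01708, 2015.

[8] J. Wen, Z. Zhou, J. Wang, X. Tang, and Q. Mo, "A sharp condition for exact support recovery with orthogonal matching pursuit," *IEEE Transactions on Signal Processing*, vol. 65, no. 6, pp. 1370–1382, 2017.

[9] W. Chen and H. Ge, "A sharp recovery condition for block sparse signals by block orthogonal multi-matching pursuit," *Science China Mathematics*, vol. 60, no. 7, pp. 1325–1340, 2017.

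[10] H. Li and J. Wen, "A new analysis for support recovery with block orthogonal matching pursuit," arXiv:1811.02152, 2018.

[11] H. Li, G. Liu, and J. Zou, "Sufficient condition for exact support recovery of sparse signals through greedy block coordinate descent," *IET Signal Processing* (bibliographic details not verified).

[12] M. A. Davenport and M. B. Wakin, "Analysis of orthogonal matching pursuit using the restricted isometry property," *IEEE Transactions on Information Theory*, vol. 56, no. 9, pp. 4395–4401, 2010.

[13] S. Foucart, "Hard thresholding pursuit: an algorithm for compressive sensing," *SIAM Journal on Numerical Analysis*, vol. 49, no. 6, pp. 2543–2563, 2011.

[14] P. Tseng and S. Yun, "A coordinate gradient descent method for nonsmooth separable minimization," *Mathematical Programming*, vol. 117, pp. 387–423, 2009.
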